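# The price of time consistency in minimax multistage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the minimax formulation of a multistage program, in which the worst case is taken over product measures, with its nested, time consistent counterpart. The programs are jointly convex in the decisions and the data and have compact level sets. Suppose that the data of the $T$ stages are scalar and that only their means and bounds on their variances are specified. We prove that the nested optimal value is at most the minimax optimal value computed with the variances multiplied by $(\frac12+o(1))\ln T$, and that the constant $\frac12$ is best possible. We identify the corresponding constant in every fixed dimension, and show that the factor is of order $T$ when the dimension is unrestricted. For compactly supported data and programs with fixed compact decision sets, we determine exactly when the two formulations always agree. When the means are also known, we determine when a comparison uniform in $T$ is possible.

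**Key Words:** stochastic programming, distributionally robust optimization, time consistency, problem of moments, convex order, martingales.

## 1 Introduction

Suppose that the data of a multistage program are stagewise independent, and that the distribution at each stage is only known to belong to a given set. The natural model minimizes the worst expected cost over all products of such distributions. In general this *minimax* formulation has no dynamic programming equations and is not time consistent. What is usually solved instead is the *nested* formulation, in which nature picks each distribution after seeing the past. Its optimal value is an upper bound for the minimax value. We ask when this bound is exact, and how conservative it can be otherwise.

Shapiro [14] compared the two formulations. He showed that they agree when only the supports are known, and in the inventory model with known ranges and means, but that they can differ under general moment constraints. Xin and Goldberg [18] found several kinds of inconsistency in the multistage version of Scarf's mean–variance inventory model [13], together with sufficient conditions for consistency. Most other positive results assume a rectangular structure [3, 8, 10, 11, 15]; see also [16]. Greatest elements in the convex order are used in [1] to simplify robust decision processes. Iancu, Petrik and Subramanian [7] study multiplicative bounds between static and nested risk measures on a given scenario tree. We know of no earlier sharp comparison for convex programs under moment constraints.

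We measure the gap by asking how much the uncertainty must be enlarged before the minimax value reaches the nested one. Our main result, Theorem 4.1, concerns data in $\mathbb R^d$ with known means, bounded covariances and unrestricted support. Let $\kappa_d(T)$ be the least factor by which the standard deviations must be multiplied for this to happen in all convex programs (Definition 2.1). For fixed $d$ we prove that

$$\kappa_d(T)^2=\Big(\frac{\gamma_d}{4}+o(1)\Big)\ln T\qquad (T\to\infty),$$

where $\gamma_1=2$ and $\gamma_d$ is a geometric constant of order $d/\ln(d+1)$. For positively homogeneous programs this gives the asymptotically largest ratio of the two optimal values, which is $\sqrt{\frac12\ln T}$ for scalar data.

For programs without decisions, the theorem is a sharp comparison of martingale differences with independent variables, valid for all convex functions of the path. The decoupling inequality of Hitczenko [5], by contrast, concerns moments of sums. The classical tool for general convex functions is to dominate all conditional distributions by a single distribution (see, e.g., [2, Theorem 19]). It does not suffice here, because a distribution dominating Scarf's whole set has infinite variance.

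Section 2 sets up the two formulations. Section 3 treats compactly supported data. There we show that the two mechanisms found in [14] are, apart from one free stage, the only ones that force equality (Theorem 3.1), and we characterize the comparisons that hold for all horizons (Theorem 3.2). Section 4 contains the main theorem. In Section 5 we discuss bounded ranges, data of high dimension and the inventory model.

We write $\xi_{[t]}:=(\xi_1,\dots,\xi_t)$, $[a]_+:=\max\{a,0\}$, $|\cdot|$ for the Euclidean norm and $\Delta(\xi)$ for the point mass at $\xi$. The relation $Q\le_{\rm cx}Q'$ means that $\mathbb E_Q[\phi]\le\mathbb E_{Q'}[\phi]$ for all convex $\phi:\mathbb R^d\to\mathbb R$. The letter $C$ denotes constants whose value may change from line to line.

## 2 Minimax and Nested Formulations

Let $\xi=(\xi_1,\dots,\xi_T)$, $\xi_t\in\mathbb R^d$, be the data and $x=(x_0,\dots,x_T)$ the finite dimensional decisions. A *policy* $x(\cdot)$ consists of functions $x_t=x_t(\xi_{[t]})$, with $x_0$ constant. We put $x_{[t]}:=(x_0,\dots,x_t)$.

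**Definition 2.1** A *convex program* is a total cost function $F(x,\xi)$, with values in $\mathbb R\cup\{+\infty\}$, which is convex in $(x,\xi)$ and has compact level sets $\{x:F(x,\xi)\le c\}$ for all $\xi$ and $c\in\mathbb R$. It is *regular* if it is the sum of a real valued convex function and the indicator function of the constraints $x_t\in X_t$, where the $X_t$ are nonempty convex compact sets.

Constraints are encoded by the value $+\infty$. Thus multistage linear programs with random right hand sides and bounded level sets are convex programs.

Let $\mathcal M_t$ be the uncertainty set of distributions of $\xi_t$, and let $\mathfrak M$ be the set of products $Q_1\times\dots\times Q_T$ with $Q_t\in\mathcal M_t$. Let $\rho_t(\cdot):=\sup_{Q\in\mathcal M_t}\mathbb E_Q[\cdot]$ act on the variable $\xi_t$, and put

$$\rho(Z):=\sup_{Q\in\mathfrak M}\mathbb E_Q[Z],\qquad \bar\varrho:=\rho_1\circ\dots\circ\rho_T .$$

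The *minimax value*, and the risk neutral value under a distribution $P$, are

$$\vartheta:=\inf_{x(\cdot)}\rho\big[F(x(\xi),\xi)\big],\qquad v(P):=\inf_{x(\cdot)}\mathbb E_P\big[F(x(\xi),\xi)\big].$$

The *nested value* is $\bar\vartheta:=V_0$, where $V_T:=\inf_{x_T}F$ and

$$V_{t-1}(x_{[t-2]},\xi_{[t-1]}):=\inf_{x_{t-1}}\rho_t\big[V_t(x_{[t-1]},\xi_{[t-1]},\cdot)\big],\qquad t=T,\dots,1. \tag{2.1}$$

The functions $V_t$ are jointly convex, and $\vartheta\le\bar\vartheta$ (cf. [14, Proposition 4.1]).

A convex function $f:\mathbb R^{dT}\to\mathbb R$ is a regular program without decisions, for which $\vartheta=\rho(f)$ and $\bar\vartheta=\bar\varrho(f)$. If $f$ is polyhedral, it can also be written as a linear program: the state stores the history, and the last stage minimizes a common upper bound of the affine pieces. Note that $\bar\varrho(f)\ge\mathbb E[f(\xi)]$ for every process whose conditional distributions, given the past, lie in the sets $\mathcal M_t$.

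## 3 Compactly Supported Data

In this section all uncertainty sets are nonempty weakly compact sets of Borel probability measures on a compact set $\Xi\subset\mathbb R^d$. Programs are regular and policies are Borel measurable.

### 3.1 Equality of the Optimal Values

**Definition 3.1** A set $\mathcal M$ is of *expectation type* if it has a greatest element with respect to $\le_{\rm cx}$. It is of *support type* if all its members are concentrated on the convex hull of the compact set $D(\mathcal M):=\{\xi:\Delta(\xi)\in\mathcal M\}$.

On convex functions, $\sup_{Q\in\mathcal M}\mathbb E_Q$ is an expectation in the first case and the maximum over $D(\mathcal M)$ in the second. The inventory example of [14] is of the first type, and adjustable robust optimization is of the second.

**Theorem 3.1** *The following are equivalent.*

(i) *$\vartheta=\bar\vartheta$ for every regular program.*

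(ii) *$\rho(f)=\bar\varrho(f)$ for every convex $f:\mathbb R^{dT}\to\mathbb R$.*

(iii) *There is a stage $\tau$ such that $\mathcal M_t$ is of support type for all $t<\tau$ and of expectation type for all $t>\tau$.*

**Proof.** Clearly (i) implies (ii).

Assume (iii) and fix a feasible policy. Choose $Q_1,\dots,Q_T$ successively so that $Q_t$ attains the supremum $\rho_t[V_t]$ along the policy. For $t<\tau$ a point mass does this. The history before $\tau$ is then deterministic, so a single $Q_\tau$ does it too. For $t>\tau$ the greatest element works for all histories. Under the resulting product measure $\mathbb E[V_t|\xi_{[t-1]}]\ge V_{t-1}$, and hence $\mathbb E[F]\ge V_0$. This proves (i).

Now suppose that (iii) fails. Then there are $\tau<t$ such that $\mathcal M_\tau$ is not of support type and $\mathcal M_t$ is not of expectation type. If $\rho_t$ were additive on convex functions, every finite family of them would have a common maximizing measure. By compactness $\mathcal M_t$ would then have a greatest element. So there are convex $\phi_1,\phi_2$ with

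$$g:=\rho_t(\phi_1)+\rho_t(\phi_2)-\rho_t(\phi_1+\phi_2)>0 .$$

Let $\psi_0$ be the distance to the convex hull of $D(\mathcal M_\tau)$, or $\psi_0:=0$ if that set is empty. Put

$$\psi(y):=\psi_0(y)+\sum_{i=1}^d(b_iy_i+c_iy_i^2).$$

For small $b_i$ and small $c_i>0$, no maximizer of $\mathbb E_Q[\psi]$ over $\mathcal M_\tau$ is a point mass. Choose such $(b,c)$ at which the convex function $(b,c)\mapsto\rho_\tau(\psi)$ is differentiable. Then all maximizers have the same coordinate means and variances, and one of these variances is positive. Hence there is an affine function $\ell$ such that every maximizer charges both $\{\ell>0\}$ and $\{\ell<0\}$.

Consider the convex functions

$$f_k(\xi_\tau,\xi_t):=k^2\psi(\xi_\tau)+\max\{k\ell(\xi_\tau)+\phi_1(\xi_t),\ \phi_2(\xi_t)\},$$

and let $Q_k\times Q_k'$ attain $\rho(f_k)$. Along a subsequence $Q_k$ converges to a maximizer of $\mathbb E_Q[\psi]$. So for some $\varepsilon>0$ and all large $k$ in the subsequence, both $\{\ell>\varepsilon\}$ and $\{\ell<-\varepsilon\}$ have $Q_k$-measure at least $\varepsilon$. The function

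$$\xi_\tau\mapsto\rho_t[f_k(\xi_\tau,\cdot)]-\mathbb E_{Q_k'}[f_k(\xi_\tau,\cdot)]$$

is nonnegative. For large $k$ it equals $\rho_t(\phi_1)-\mathbb E_{Q'_k}[\phi_1]$ on the first set and $\rho_t(\phi_2)-\mathbb E_{Q'_k}[\phi_2]$ on the second. Integration with respect to $Q_k$ gives $\bar\varrho(f_k)-\rho(f_k)\ge\varepsilon g$, so (ii) fails. ∎

### 3.2 Comparison for All Horizons

We write $\vartheta(\mathcal M)$ and $\bar\vartheta(\mathcal M)$ when the set $\mathcal M$ is used at every stage.

**Theorem 3.2** *Let $\mathcal M$ and $\mathcal N$ consist of measures with mean zero, and let $\mathcal N$ be convex. Then $\bar\vartheta(\mathcal M)\le\vartheta(\mathcal N)$ for all $T$ and all regular programs iff there is $Q^*\in\mathcal N$ such that $Q\le_{\rm cx}Q^*$ for all $Q\in\mathcal M$.*

Sufficiency is the classical argument, and the point is necessity. Our lower bounds use maxima of linear functions over the paths of a tree. Such functions are known to separate adaptive from nonadaptive strategies in stochastic probing [4]. The bounds on "lists" below follow the idea of the Johnson bound in coding theory.

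**Proof.** If $Q^*$ exists, then convexity of the functions in (2.1) gives $\bar\vartheta(\mathcal M)\le v(Q^*\times\dots\times Q^*)\le\vartheta(\mathcal N)$.

Suppose that it does not exist. For every $Q'\in\mathcal N$ there is a polyhedral convex $\phi$ with $\mathbb E_{Q'}[\phi]<\max_{Q\in\mathcal M}\mathbb E_Q[\phi]$. By compactness finitely many functions $\phi_1,\dots,\phi_M$ suffice. Since $\mathcal N$ is convex, separation in $\mathbb R^M$ provides nonnegative weights, which we absorb into the $\phi_m$, such that

$$\alpha:=\frac1M\sum_m\max_{Q\in\mathcal M}\mathbb E_Q[\phi_m]\ >\ \beta:=\max_{Q\in\mathcal N}\frac1M\sum_m\mathbb E_Q[\phi_m].$$

We may assume that $\phi_m(0)=0$, so that $\beta\ge0$. Write $\phi_m=\max_{1\le i\le r}\ell_{m,i}$ with affine $\ell_{m,i}$, and put $\varepsilon:=(\alpha-\beta)/4$. In this proof $C$ depends only on these functions and on $\Xi$.

Take consecutive blocks of stages $B_1,\dots,B_L$, of lengths $n_1,\dots,n_L$. A *key* for block $j$ is a choice of indices $i_t\in\{1,\dots,r\}$ for all stages in the earlier blocks. Let $\mathcal K_j$ be the set of these keys. Assign to each $t\in B_j$ a map $m_t:\mathcal K_j\to\{1,\dots,M\}$, using all such maps equally often. Define

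$$f(\xi):=\max_{i_1,\dots,i_T}\ \sum_{j=1}^L\frac1{n_j}\sum_{t\in B_j}\ell_{m_t(H_j),i_t}(\xi_t),$$

where $H_j\in\mathcal K_j$ is the initial part of $(i_1,\dots,i_T)$. Nature can draw $\xi_t$ from a measure in $\mathcal M$ that maximizes the expectation of $\phi_{m_t(H_j)}$, and let $i_t$ be the first active piece. Hence $\bar\varrho(f)\ge L\alpha$ for the set $\mathcal M$.

Fix $Q_t\in\mathcal N$ and put $g_{t,m}:=\mathbb E_{Q_t}[\phi_m]$. Call $H\in\mathcal K_j$ *listed* if $\sum_{t\in B_j}g_{t,m_t(H)}>(\beta+\varepsilon)n_j$. The vectors

$$\big(\mathbf 1\{m_t(H)=m\}-1/M\big)_{t\in B_j,\,m\le M},\qquad H\in\mathcal K_j,$$

are orthogonal and have squared norm at most $n_j$. For listed $H$ their scalar product with $(g_{t,m})$ exceeds $\varepsilon n_j$. By Bessel's inequality each block has at most $C/\varepsilon^2$ listed keys.

Given $(i_1,\dots,i_T)$, let $j^*$ be the last block whose key is listed, with $j^*:=0$ if there is none.

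- Block $j^*$ contributes at most $C$.
- A block $j>j^*$ contributes at most $n_j^{-1}\sum_{t\in B_j}\phi_{m_t(H_j)}(\xi_t)$. This is one of at most $|\mathcal K_j|$ random variables, each with mean at most $\beta+\varepsilon$.
- The contribution of a block $j<j^*$ is determined by the listed key $H_{j^*}$. It is one of at most $CL/\varepsilon^2$ random variables. Each has nonpositive mean, because $\ell_{m,i}(0)\le0$.

By independence, the variables belonging to block $j$ have variance at most $C/n_j$. Bounding a maximum of deviations by their sum, we get

$$\mathbb E[f]\le C+L(\beta+\varepsilon)+C\sum_j\big(|\mathcal K_j|+L\varepsilon^{-2}\big)n_j^{-1/2}.$$

Choose $L$ large, and then $n_1,n_2,\dots$ successively large. The right hand side becomes less than $L\alpha$, and it does not depend on the $Q_t$. ∎

## 4 Mean and Covariance Constraints

### 4.1 The Main Result

Let $\mathcal M(\sigma)$ be the set of finitely supported distributions on $\mathbb R^d$ with mean zero and covariance matrix $\preceq\sigma^2I$. We write $\mathfrak M(\sigma)$, $\vartheta(\sigma)$ and $\bar\vartheta(\sigma)$ when it is used at every stage. The functionals $\rho$ and $\bar\varrho$ refer to $\sigma=1$.

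Stage dependent means $\mu_t$ and covariance bounds $\Sigma_t\succ0$ are covered by substituting $\mu_t+\Sigma_t^{1/2}\xi_t$ into $F$. Finite supports let us admit all convex programs and all policies without measurability assumptions. By the Richter–Rogosinski theorem, this restriction does not change the worst case expectation of an integrable function.

Define

$$\kappa_d(T):=\inf\big\{\kappa>0:\ \bar\vartheta(1)\le\vartheta(\kappa)\text{ for every convex program}\big\}.$$

Let $\mathcal H$ be the class of functions $h(y)=\max_{u\in V}\langle u,y\rangle$, where $V\subset\mathbb R^d$ is finite and contains $0$. With $G$ a standard Gaussian vector in $\mathbb R^d$, put

$$\gamma_d:=\sup\left\{\frac{\mathbb E_Q[h^2]}{\mathbb E[h(G)^2]}:\ Q\in\mathcal M(1),\ h\in\mathcal H,\ h\ne0\right\}.$$

**Theorem 4.1** *Fix the dimension $d$.*

(a) *There is a constant $C_d$ such that for every $T$ and every convex program, with $\kappa:=\frac12\sqrt{\gamma_d\ln T}+C_d$,*

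$$\vartheta(1)\le\bar\vartheta(1)\le\sup_{Q\in\mathfrak M(\kappa)}v(Q)\le\vartheta(\kappa). \tag{4.1}$$

(b) *There are positively homogeneous polyhedral convex functions $f_T\ge0$ such that, as $T\to\infty$,*

$$\bar\varrho(f_T)\ge\big(\tfrac12-o(1)\big)\sqrt{\gamma_d\ln T}\ \rho(f_T)>0 .$$

*Consequently $\kappa_d(T)^2=(\gamma_d/4+o(1))\ln T$.*

The last assertion follows from (a) and (b), since $\vartheta(\kappa)=\kappa\rho(f_T)$ for the program $f_T$. Note that the middle inequality in (4.1) compares the nested value with a game in which the product measure is announced to the decision maker.

**Lemma 4.1** *We have $\gamma_1=2$, and $C^{-1}d/\ln(d+1)\le\gamma_d\le Cd/\ln(d+1)$ for an absolute constant $C$.*

**Proof.** For $d=1$ we have $h(y)=a[y]_++b[-y]_+$ with $a,b\ge0$. Then $\sup_Q\mathbb E_Q[h^2]=\max\{a^2,b^2\}$ and $\mathbb E[h(G)^2]=(a^2+b^2)/2$, so $\gamma_1=2$.

For the lower bound take $h:=\|\cdot\|_\infty$ and $Q$ uniform on the points $\pm\sqrt d\,e_i$. For the upper bound note that $h\ge[\langle u,\cdot\rangle]_+$ gives

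$$|u|^2\le2\,\mathbb E[h(G)^2],\qquad u\in V. \tag{4.2}$$

Let $\mathbb E[h(G)^2]=1$. By Sudakov's inequality [9], $V$ contains an $\varepsilon$-net $V'$ with $|V'|\le\exp(C/\varepsilon^2)$. Since $h(y)^2\le2\sum_{u\in V'}\langle u,y\rangle^2+2\varepsilon^2|y|^2$, we get $\mathbb E_Q[h^2]\le4|V'|+2\varepsilon^2d$. Take $\varepsilon^2:=2C/\ln(d+1)$. ∎

### 4.2 The Upper Bound

Only the middle inequality in (4.1) needs proof. Let $\mathfrak R$ be the set of finitely supported distributions of $\xi$ whose conditional distributions, given the past, lie in $\mathcal M(1)$. This set is convex, and $\bar\varrho(Z)=\sup_{P\in\mathfrak R}\mathbb E_P[Z]$.

**Lemma 4.2** $\bar\vartheta(1)\le\sup_{P\in\mathfrak R}v(P)$.

**Proof.** Let $c':=\sup_Pv(P)<c<\infty$. The function $\Phi_P(x(\cdot)):=\mathbb E_P[F]$ depends on finitely many values of the policy. It is convex, lower semicontinuous and bounded below. By monotonicity in (2.1), $\bar\vartheta(1)\le\sup_P\Phi_P(x(\cdot))$ for every policy. So it suffices to find a policy with $\Phi_P\le c$ for all $P$.

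First consider finitely many $P_1,\dots,P_k$. Their average lies in $\mathfrak R$, so the $\Phi_{P_i}$ have a nonempty common domain. Suppose that no policy satisfies $\Phi_{P_i}<c$ for all $i$. By the theorem of the alternative [12, Theorem 21.1], some convex combination $\sum_i\lambda_i\Phi_{P_i}$ is at least $c$ on that domain. Perturb $\lambda$ slightly so that all weights are positive. Since the functions are bounded below, we obtain $v(\sum_i\lambda_iP_i)>c'$, a contradiction.

For each history $\xi_{[t]}$ fix a measure $P\in\mathfrak R$ that charges it. The inequality $\Phi_P\le c$ confines $x_t(\xi_{[t]})$ to a nonempty compact set. Let $K$ be the product of these sets over all histories. Given a finite family of measures, add to it the measures fixed for the histories that it charges, and apply the previous paragraph. After changing the resulting policy on all other histories, we obtain a point of $K$ with $\Phi_P\le c$ for the given family. Thus the closed sets $K\cap\{\Phi_P\le c\}$ have the finite intersection property, and Tychonoff's theorem completes the proof. ∎

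**Lemma 4.3** *For every $R\ge1$ there is $Q^*\in\mathcal M(\sigma)$, with $\sigma^2=\frac12\gamma_d\ln R+C$ and $C$ depending only on $d$, such that $Q\le_{\rm cx}Q^*$ for all $Q\in\mathcal M(1)$ supported in $\{|y|\le R\}$.*

**Proof.** Let $U$ be uniform on the unit sphere, so that $\mathbb E[h(G)^2]=d\,\mathbb E[h(U)^2]$. Put

$$c:=d\gamma_d/4,\qquad r_0^2:=c/(2d),\qquad\beta:=\mathbb E[U_1]_+ .$$

Define a measure by $\nu(A):=2c\int_{r_0}^\infty\Pr(rU\in A)\,r^{-3}dr$. For $h\in\mathcal H$,

$$\nu\{h>1\}=c\,\mathbb E\big[\min\{h(U)^2,r_0^{-2}\}\big]\ge\min\big\{c\,\mathbb E[h(U)^2],1\big\}. \tag{4.3}$$

Indeed, if $c\,\mathbb E[h(U)^2]\le1$, then $h(U)^2\le r_0^{-2}$ by (4.2). The other case follows by scaling $h$ down.

Let $Q$ be as in the lemma and let $\phi$ be convex. We only compare measures with mean zero, so we may assume that $\phi\ge0=\phi(0)$. We may also replace $\phi$ by the maximum of $0$ and of tangents at the atoms of $Q$. Thus

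$$\phi(y)=\max_i\,[\langle v_i,y\rangle-b_i]_+,\qquad0\le b_i\le R|v_i| .$$

For $s>0$ let $h_s(y):=\max_i[\langle v_i,y\rangle]_+/(b_i+s)$, so that $\{\phi>s\}=\{h_s>1\}$. If $\phi(y)=a-b_i>0$ with $a=\langle v_i,y\rangle$, then

$$\int_0^\infty\min\{h_s(y)^2/4,1\}\,ds\ge\int_{b_i}^\infty\min\{a^2/(4z^2),1\}\,dz\ge a-b_i=\phi(y).$$

Put $\psi(r):=\mathbb E[\phi(rU)]$. The definition of $\gamma_d$ and (4.3) now give

$$\mathbb E_Q[\phi]\le\int_0^\infty\min\big\{c\,\mathbb E[h_s(U)^2],1\big\}\,ds\le\int\phi\,d\nu=2c\int_{r_0}^\infty\psi(r)r^{-3}dr .$$

It remains to truncate this integral. Let $r_1\ge r_0$ and $r_2:=\max\{r_1,2R/\beta\}$. For $r\le r_1$, convexity gives $\psi(r)\le r\psi(r_1)/r_1$. With $\ell:=\max_i|v_i|$ we have $\psi(r)\le\ell r$ and $\psi(r_2)\ge\ell(\beta r_2-R)\ge\ell\beta r_2/2$. Therefore $\mathbb E_Q[\phi]\le\int\psi\,d\mu$, where

$$\mu:=\frac{2c}{r_0r_1}\Delta(r_1)+2c\,r^{-3}\mathbf 1_{[r_1,r_2]}(r)\,dr+\frac{4c}{\beta r_2^2}\Delta(r_2).$$

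Choose $r_1$, depending only on $d$, so that $\mu$ has mass at most one, and put the remaining mass at $0$. If $r\sim\mu$ is independent of $U$, then the distribution of $rU$ dominates every $Q$ in question. Its covariance is at most $d^{-1}(2c\ln R+C)I$.

Finally, round the coordinates of $rU$ to adjacent integers, independently and without bias. This increases the distribution in the convex order, makes its support finite, and adds at most $I/4$ to the covariance. ∎

Let $\zeta=(\zeta_t)$ be a martingale difference sequence on a finite probability space with filtration $(\mathcal F_t)$. We call $\zeta$ *$\sigma$-simulable* if there are a random element $\omega$, independent of $\mathcal F_T$, and a process $\eta$ with distribution in $\mathfrak M(\sigma)$, such that $\eta_t$ is determined by $\mathcal F_t$ and $\omega$, and $\mathbb E[\eta_t|\mathcal F_T]=\zeta_t$.

**Lemma 4.4**

(i) *If $|\zeta_t|\le R$ with $R\ge1$, and the conditional distributions of $\zeta_t$ given $\mathcal F_{t-1}$ lie in $\mathcal M(1)$, then $\zeta$ is $\sigma$-simulable with $\sigma$ as in Lemma 4.3.*

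(ii) *If at most one $\zeta_t$ is nonzero on each path, and $\mathbb E[\zeta_t\zeta_t^{\mathsf T}]\preceq\sigma^2\Pr(\zeta_{[t-1]}=0)\,I$ for all $t$, then $\zeta$ is $\sigma$-simulable.*

(iii) *Let $\xi\sim P\in\mathfrak R$, let $\alpha$ be a finitely valued process independent of $\xi$, and let $\mathcal F_t$ be generated by $(\xi_{[t]},\alpha_{[t]})$. Suppose that $\xi=\sum_j\mathbb E[\zeta^j|\xi]$, a finite sum in which $\zeta^j$ is $\sigma_j$-simulable and $\sigma_j>0$. Then, with $\kappa:=\sum_j\sigma_j$,*

$$v(P)\le\sup_{Q\in\mathfrak M(\kappa)}v(Q).$$

**Proof.** (i) By Strassen's theorem [17], $Q\le_{\rm cx}Q^*$ implies that a mean preserving kernel carries $Q$ to $Q^*$. On each atom of $\mathcal F_{t-1}$ apply such a kernel to $\zeta_t$, using a fresh random variable $\omega_t$. Given $\mathcal F_{t-1}$ and $\omega_{[t-1]}$, the result $\eta_t$ has distribution $Q^*$. So the $\eta_t$ are independent.

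(ii) Let $Q_t$ be the distribution of $\zeta_t$ given $\zeta_{[t-1]}=0$, or $\Delta(0)$ if this event is null. Then $Q_t\in\mathcal M(\sigma)$. Take independent $\omega_t\sim Q_t$. Put $\eta_t:=\zeta_t$ if $\zeta_{[t-1]}=0$, and $\eta_t:=\omega_t$ otherwise. The events $\{\zeta_{[t-1]}=0\}$ and $\{\eta_{[t-1]}=0\}$ coincide, so the distribution of $\eta_t$ given $\eta_{[t-1]}$ is always $Q_t$. Also $\mathbb E[\eta_t|\mathcal F_T]=\zeta_t$, since $\zeta_t=0$ whenever $\omega_t$ is used.

(iii) Let $\eta^j$ simulate $\zeta^j$, and put $w_j:=\sigma_j/\kappa$. The distribution $Q^j$ of $\eta^j/w_j$ lies in $\mathfrak M(\kappa)$. Given policies $x^j(\cdot)$, define

$$x_t:=\sum_jw_j\,\mathbb E\big[x^j_t(\eta^j_{[t]}/w_j)\,\big|\,\xi\big].$$

This depends only on $\xi_{[t]}$, because $\eta^j_{[t]}$ is a function of $\xi_{[t]}$ and of variables independent of $\xi$. We also have $\xi=\sum_jw_j\mathbb E[\eta^j/w_j|\xi]$. By joint convexity of $F$, the expected cost of $x(\cdot)$ under $P$ is at most the weighted average of the expected costs of $x^j(\cdot)$ under $Q^j$. Hence $v(P)\le\sum_jw_jv(Q^j)$. ∎

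**Proof of Theorem 4.1(a).** Let $\xi\sim P\in\mathfrak R$. Put $p:=1/(8T)$ and $R:=\sqrt{d/p}$. Let $\alpha_t$ be independent Bernoulli variables with mean $p$, independent of $\xi$, and take the filtration of Lemma 4.4(iii). Define

$$J_t:=\xi_t\mathbf 1\{|\xi_t|>R\},\quad m_t:=\mathbb E[J_t|\mathcal F_{t-1}],\quad\zeta_t:=J_t-m_t\alpha_t/p,\quad\zeta^0_t:=\xi_t-\zeta_t .$$

Both $\zeta$ and $\zeta^0$ are martingale difference sequences.

Let $S_t:=\mathbb E[J_tJ_t^{\mathsf T}|\mathcal F_{t-1}]\preceq I$. Chebyshev's inequality gives $\Pr(J_t\ne0|\mathcal F_{t-1})\le p$, and then the Cauchy–Schwarz inequality gives $m_tm_t^{\mathsf T}\preceq pS_t$. Consequently

$$\begin{aligned}\mathbb E[\zeta_t\zeta_t^{\mathsf T}|\mathcal F_{t-1}]&=S_t+(p^{-1}-2)m_tm_t^{\mathsf T}\preceq2I,\\ \mathbb E[\zeta^0_t(\zeta_t^0)^{\mathsf T}|\mathcal F_{t-1}]&\preceq I-S_t+(p^{-1}-2)m_tm_t^{\mathsf T}\preceq I.\end{aligned}$$

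Moreover $|\zeta_t^0|\le R+p^{-1/2}\le2R$. By Lemma 4.4(i), $\zeta^0$ is $\sigma_0$-simulable with $\sigma_0^2=\frac14\gamma_d\ln T+C$.

Let $N_t$ be the number of nonzero terms among $\zeta_1,\dots,\zeta_t$. Since $\Pr(\zeta_t\ne0|\mathcal F_{t-1})\le2p$, we have $\Pr(N_T\ge j)\le\binom Tj(2p)^j\le4^{-j}$. Write

$$\zeta=\sum_{j=1}^T\zeta^j,\qquad\zeta^j_t:=\zeta_t\mathbf 1\{N_{t-1}=j-1\}.$$

Each $\zeta^j$ is a martingale difference sequence with at most one nonzero term. It vanishes identically with probability at least $3/4$, and $\mathbb E[\zeta^j_t(\zeta^j_t)^{\mathsf T}]\preceq2\cdot4^{1-j}I$. By Lemma 4.4(ii) it is $2^{2-j}$-simulable. These numbers sum to at most $4$. Lemmas 4.4(iii) and 4.2 therefore give (4.1) with $\kappa=\sigma_0+4$, and hence with every larger $\kappa$. ∎

### 4.3 The Lower Bound

The blocks in the proof of Theorem 3.2 grow far too fast for a sharp bound. We now use blocks of equal length. The profitable distribution at a stage will make rare jumps of a size prescribed by a label. Whether a stage gets a given label will depend only on earlier jumps that are much larger, and hence much rarer. This keeps the number of keys small.

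We need a standard maximal inequality.

**Lemma 4.5** *Let $\xi_1,\dots,\xi_n$ be independent with distributions in $\mathcal M(1)$, and let $|\varphi_{t,k}(y)|\le a|y|$ for $k=1,\dots,K$. Then*

$$\mathbb E\max_k\Big[\sum_t\big(\varphi_{t,k}(\xi_t)-\mathbb E[\varphi_{t,k}(\xi_t)]\big)\Big]_+\le2a\sqrt{2dn\ln(K+1)} .$$

**Proof.** Add the zero function to the family and symmetrize with random signs, at the cost of a factor $2$ (see [9]). Given $\xi$, each of the $K+1$ signed sums is subgaussian with variance parameter at most $a^2\sum_t|\xi_t|^2$. So their expected maximum is at most $a\big(2\ln(K+1)\sum_t|\xi_t|^2\big)^{1/2}$. Now use $\mathbb E|\xi_t|^2\le d$. ∎

**Proof of Theorem 4.1(b).**

*Step 1: parameters.* Fix $\varepsilon\in(0,1)$. Choose $h\in\mathcal H$ and $Q\in\mathcal M(1)$ with $\mathbb E[h(G)^2]=1$ and $W:=\mathbb E_Q[h^2]\ge(1-\varepsilon)\gamma_d$. Let $z_1,\dots,z_r$ be the atoms of $Q$ at which $h>0$. Put $y_i:=z_i/h(z_i)$ and $w_i:=Q(\{z_i\})h(z_i)^2$, and let $u_i$ be a subgradient of $h$ at $y_i$. Then

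$$\sum_iw_i=W,\qquad\sum_iw_iy_iy_i^{\mathsf T}\preceq I,\qquad\langle u_i,y_i\rangle=1,\qquad\langle u_i,\cdot\rangle\le h .$$

The Haar average of $h(O^{\mathsf T}y)^2$ over orthogonal matrices $O$ is $|y|^2/d$. By the law of large numbers and equicontinuity on the sphere, there is a family $\mathcal O$ of $q$ orthogonal matrices, with repetitions allowed, such that

$$\frac1q\sum_{O\in\mathcal O}h(O^{\mathsf T}y)^2\le(1+\varepsilon)\frac{|y|^2}d,\qquad y\in\mathbb R^d. \tag{4.4}$$

These objects are fixed while $T\to\infty$, and constants may depend on them. Put

$$A:=(\ln T)^{10},\quad\delta:=(\ln T)^{-8},\quad N:=\big\lfloor\varepsilon^{-1}\ln(\sqrt T/A^3)\big\rfloor,\quad M:=qN,\quad n:=\lfloor T/M\rfloor .$$

Thus $\varepsilon N\sim\frac12\ln T$. Enumerate the pairs $(Ae^{\varepsilon k},O)$, with $0\le k<N$ and $O\in\mathcal O$, as $(a_m,O_m)$, $m=1,\dots,M$, so that $a_1\ge\dots\ge a_M$. We call $m$ a *label*. Put

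$$\Lambda:=q\lceil\varepsilon^{-1}\ln A\rceil,\qquad s_m:=\lfloor Wn/(Ma_m^2)\rfloor .$$

Then $A\le a_m\le\sqrt T/A^2$, and $s_m\to\infty$ uniformly in $m$. Also $a_{m-\Lambda}\ge Aa_m$ for $m>\Lambda$. Split the first $Mn$ stages into consecutive blocks $B_1,\dots,B_M$ of length $n$, and ignore the other stages.

*Step 2: patterns and keys.* A *pattern* $\pi$ assigns to each stage either $0$ or a pair $(m,i)$, with $m\le M$ and $i\le r$. Its entries in $B_j$ with first component $m$ form the *cell* $(j,m)$. We require that this cell contain at most $s_m$ entries.

The *key* $\pi^{j,m}$ is the pattern obtained from $\pi$ by keeping the cells $(j',m')$ with $j'<j$ and $m'\le m-\Lambda$, and replacing all other entries by $0$. Let $\mathcal K_{j,m}$ be the set of these keys. It has one element if $m\le\Lambda$. Otherwise

$$\ln|\mathcal K_{j,m}|\le M^2s_{m-\Lambda}\ln(1+nr)\le\frac{MWn\ln(1+nr)}{A^2a_m^2}.$$

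Hence, uniformly in $j$ and $m$,

$$a_m^2\big(\ln|\mathcal K_{j,m}|+\ln T\big)=o(\delta^2n). \tag{4.5}$$

Put $p_m:=1/(M-m+1)$. For every $j$, $m$, $t\in B_j$ and $H\in\mathcal K_{j,m}$, toss an independent coin $c(t,m,H)\in\{0,1\}$ with mean $p_m$. The label of $t\in B_j$ under $\pi$ is

$$\ell_t(\pi):=\min\{m:c(t,m,\pi^{j,m})=1\}.$$

It is uniformly distributed on $\{1,\dots,M\}$. The key $H=\pi^{j,m}$ determines $\pi^{j,m'}$ for all $m'\le m$. Therefore the set and the vector

$$I_{j,m}(H):=\{t\in B_j:\ell_t(\pi)=m\},\qquad z_{j,m}(H):=\big(\mathbf 1\{\ell_t(\pi)\ge m\}\,(c(t,m,H)-p_m)\big)_{t\in B_j}$$

depend on $\pi$ only through $H$. We fix an outcome of the coins such that, for all cells and all distinct $H,H'\in\mathcal K_{j,m}$,

$$\big||I_{j,m}(H)|-n/M\big|\le\delta n,\qquad|\langle z_{j,m}(H),z_{j,m}(H')\rangle|\le\delta n, \tag{4.6}$$

the first inequality being required also when $\mathcal K_{j,m}=\{H\}$. Such an outcome exists. Each inequality concerns a sum of $n$ independent variables in $[-1,1]$ with mean zero. By Hoeffding's inequality it fails with probability at most $2e^{-\delta^2n/2}$, and by (4.5) there are only $e^{o(\delta^2n)}$ inequalities.

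Call $\pi$ *admissible* if $\pi_t=(m,i)$ implies $\ell_t(\pi)=m$. Define

$$Y_{j,m}(\pi):=\frac{a_m}n\sum_{t\in B_j}\ \sum_{i:\,\pi_t=(m,i)}\langle O_mu_i,\xi_t\rangle,\qquad f(\xi):=\max_{\pi\text{ admissible}}\ \sum_{j,m}Y_{j,m}(\pi).$$

The zero pattern is admissible, so $f\ge0$.

*Step 3: the nested value.* We generate $\xi$ and an admissible pattern block by block. The labels in $B_j$ are determined by the pattern on the earlier blocks. At a stage with label $m$, draw independently $J_t:=a_mO_my_i$ with probability $w_i/a_m^2$, and $J_t:=0$ with the remaining probability. Let $\xi_t$ be $J_t$ minus its conditional mean. The conditional covariance is at most $I$, so the distribution of $\xi$ lies in $\mathfrak R$.

Record in cell $(j,m)$ the first $s_m$ jumps with label $m$, or all of them if there are fewer. Each recorded jump contributes $(a_m^2-O(1))/n$. By (4.6) the number of jumps is conditionally binomial with mean $(1+o(1))s_m$. So on average $(1-o(1))s_m$ jumps are recorded, and the cell contributes $(1-o(1))W/M$. Thus

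$$\bar\varrho(f)\ge(1-o(1))MW. \tag{4.7}$$

*Step 4: estimates for one cell.* Fix $Q_1\times\dots\times Q_T\in\mathfrak M(1)$. All estimates below are uniform in this measure. Put

$$\lambda:=\frac{1+\varepsilon}{\sqrt{2\varepsilon NW}},\qquad\phi_m^\theta(y):=\big[a_mh(O_m^{\mathsf T}y)-\theta a_m^2\big]_+\quad\text{for }\theta\in\{\lambda,1\}.$$

We have $\phi^\theta_m(y)\le Ca_m|y|$ and $\phi_m^\theta(y)\le h(O_m^{\mathsf T}y)^2/(4\theta)$. In particular $\mathbb E[\phi_m^\theta(\xi_t)]\le C/\theta$.

Since $a_m\langle O_mu_i,y\rangle\le\theta a_m^2+\phi_m^\theta(y)$ and $a_m^2s_m/n\le W/M$, every admissible $\pi$ satisfies

$$Y_{j,m}(\pi)\le\frac{\theta W}M+\frac1n\sum_{t\in I_{j,m}(\pi^{j,m})}\mathbb E[\phi_m^\theta(\xi_t)]+e^\theta_{j,m}, \tag{4.8}$$

where

$$e^\theta_{j,m}:=\frac1n\max_{H\in\mathcal K_{j,m}}\Big[\sum_{t\in I_{j,m}(H)}\big(\phi^\theta_m(\xi_t)-\mathbb E[\phi^\theta_m(\xi_t)]\big)\Big]_+ .$$

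By Lemma 4.5 and (4.5), $\mathbb E[e^\theta_{j,m}]=o(\delta)$.

For $b\ge0$, the function $s\mapsto[be^s-\lambda e^{2s}]_+$ is unimodal, with integral $b^2/(2\lambda)$ and maximum $b^2/(4\lambda)$. Its sum over a grid of step $\varepsilon$ is therefore at most $(1+\varepsilon)b^2/(2\lambda\varepsilon)$. Put $g_{t,m}:=\mathbb E[\phi_m^\lambda(\xi_t)]$. Using (4.4) we obtain

$$\frac1M\sum_{m=1}^Mg_{t,m}\le\frac{(1+\varepsilon)^2}{2\lambda\varepsilon N}=\lambda W. \tag{4.9}$$

*Step 5: listed keys.* For $0\le m<M$, let $\bar g_{t,m}$ be the average of $g_{t,m'}$ over $m'>m$. For $1\le m<M$, call $H\in\mathcal K_{j,m}$ *listed at* $(j,m)$ if

$$\big\langle z_{j,m}(H),\,(g_{t,m}-\bar g_{t,m})_{t\in B_j}\big\rangle>n/M^2 .$$

The lists depend on the product measure but not on $\xi$. For large $T$ we have $|g_{t,m}-\bar g_{t,m}|\le C/\lambda\le M$. Suppose that $k\ge1$ keys are listed at $(j,m)$. Adding their inequalities and using the Cauchy–Schwarz inequality and (4.6), we get

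$$kn/M^2<Mn\sqrt{k+k^2\delta}.$$

Since $\delta\le M^{-6}/2$ for large $T$, it follows that $k\le2M^6$.

So there are at most $2M^8$ listed keys in all cells together. Let $e'_{j,m}$ be the maximum of $[Y_{j,m}(H)]_+$ over all of them, or $0$ if there are none. Each $Y_{j,m}(H)$ has mean zero. Hence Lemma 4.5 and (4.5) give $\mathbb E[e'_{j,m}]=o(\delta)$.

*Step 6: summation.* Let $\pi$ be admissible. Let $m_j$ be the largest $m$ such that $\pi^{j,m}$ is listed at $(j,m)$, or $0$ if there is none. Put $m_j^+:=\max_{j'>j}m_{j'}$, with $m_M^+:=0$. We divide the cells into three classes.

(1) *Cells with $m>m_j$.* Write $\ell_t:=\ell_t(\pi)$. From $\bar g_{t,m-1}=p_mg_{t,m}+(1-p_m)\bar g_{t,m}$ and $\bar g_{t,M-1}=g_{t,M}$ we get, by telescoping,

$$\sum_{t\in B_j:\,\ell_t>m_j}(g_{t,\ell_t}-\bar g_{t,m_j})=\sum_{m=m_j+1}^{M-1}\big\langle z_{j,m}(\pi^{j,m}),\,(g_{t,m}-\bar g_{t,m})_{t\in B_j}\big\rangle\le\frac nM .$$

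By (4.9), $\bar g_{t,m_j}\le\lambda WM/(M-m_j)$. By (4.6), at most $(M-m_j)(1/M+\delta)n$ stages of $B_j$ have $\ell_t>m_j$. Now apply (4.8) with $\theta=\lambda$. Apart from the errors $e^\lambda_{j,m}$, these cells contribute at most $(2+M\delta)\lambda W+1/M$ per block.

(2) *Cells with $m\le m_j$ and $m\le m_j^+-\Lambda$.* Such a cell is kept in a listed key $H=\pi^{j',m_{j'}}$ with $j'>j$. Hence $Y_{j,m}(\pi)=Y_{j,m}(H)\le e'_{j,m}$.

(3) *Cells with $m_j^+-\Lambda<m\le m_j$.* Since $[m_j-m_j^+]_+=m_{j-1}^+-m_j^+$, there are at most $M+M\Lambda$ such cells in total. By (4.8) with $\theta=1$ and by (4.6), each contributes at most $C/M+e^1_{j,m}$.

The error variables do not depend on $\pi$, and their sum has expectation $o(M^2\delta)=o(1)$. Also $\Lambda=O(\ln\ln T)$, whereas $\lambda M$ is of order $\sqrt{\ln T}$. Therefore

$$\rho(f)\le(2+M\delta)\lambda WM+C(1+\Lambda)=(2+o(1))\lambda WM .$$

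Moreover $\rho(f)>0$, since $f\ge0$ is not identically zero and every path is charged by some measure in $\mathfrak M(1)$. Together with (4.7) this gives

$$\frac{\bar\varrho(f)}{\rho(f)}\ge\frac{1-o(1)}{2\lambda}\ge(1-o(1))\frac{\sqrt{(1-\varepsilon)\gamma_d\ln T}}{2(1+\varepsilon)} .$$

Letting $\varepsilon$ tend to zero sufficiently slowly completes the proof. ∎

Theorem 4.1 also holds when the covariances are prescribed exactly. Indeed, a covariance can be raised to its bound by adding independent noise with mean zero. This decreases neither the expectation of a convex function nor, by the averaging argument of Lemma 4.4(iii), the value $v(Q)$.

## 5 Applications and Examples

Suppose that the convex program $F$ is positively homogeneous in $(x,\xi)$. Scaling policies shows that $\vartheta(\kappa)=\kappa\vartheta(1)$. For scalar data and $0<\vartheta(1)<\infty$, Theorem 4.1 then gives

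$$1\le\bar\vartheta(1)/\vartheta(1)\le\sqrt{\tfrac12\ln T}+C_1 .$$

Thus dynamic programming approximates the minimax value within this factor, and the leading term cannot be improved.

### 5.1 Range, Mean and Variance

For the sets of [18] with a bounded range, Theorem 3.2 gives an exact answer.

**Corollary 5.1** *Let $l,u>0$ and $lu\ge1$. Let $\mathcal N_s$ be the set of distributions on $[-l,u]$ with mean zero and variance at most $s$. Then $\bar\vartheta(\mathcal N_1)\le\vartheta(\mathcal N_s)$ for all horizons and all regular programs iff*

$$s\ge1+\tfrac12\ln(lu).$$

**Proof.** The least upper bound of $\mathcal N_1$ in the convex order, and its variance, are known from actuarial mathematics (see [6]). We recall the computation. The extremal stop-loss transform is

$$\Pi(y):=\max_{Q\in\mathcal N_1}\mathbb E_Q[\xi-y]_+=\max_{1/l\le a\le u}\frac{a-y}{1+a^2},\qquad y\in[-l,u],$$

and it is attained by a distribution on two points $a$ and $-1/a$. The function $\Pi$ is convex on $\mathbb R$, equals $-y$ for $y\le-l$, and vanishes for $y\ge u$. It is therefore the stop-loss transform of a distribution $Q^*$ on $[-l,u]$ with mean zero, and $Q^*$ is the least upper bound.

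The optimal $a$ is the projection of $y+\sqrt{1+y^2}$ onto $[1/l,u]$. Integrating over the three resulting intervals, we find that the variance of $Q^*$ is

$$2\int_{-l}^u\Pi(y)\,dy-l^2=\frac{3(1+l^2)}4+\Big(\frac{\ln(lu)}2+\frac{l^2-u^{-2}}4\Big)+\frac{1+u^{-2}}4-l^2=1+\frac{\ln(lu)}2 .$$

Every upper bound has at least this variance, so Theorem 3.2 gives the result. ∎

### 5.2 Data of High Dimension

**Proposition 5.1** *For every $T$ we have $\sqrt T\le\sup_d\kappa_d(T)\le\sqrt{2T}$.*

**Proof.** Let $\xi\sim P\in\mathfrak R$. Take an independent random stage $\tau$ with $\Pr(\tau\ge t)=S_t:=\sqrt{(T+1-t)/T}$, and put $p_t:=S_t-S_{t+1}$. The process $\zeta_t:=\xi_t\mathbf 1\{\tau=t\}/p_t$ has at most one nonzero term. It satisfies $\mathbb E[\zeta|\xi]=\xi$ and $\mathbb E[\zeta_t\zeta_t^{\mathsf T}]\preceq I/p_t$. Since $p_tS_t\ge(S_t^2-S_{t+1}^2)/2=1/(2T)$, Lemma 4.4(ii),(iii) and Lemma 4.2 give the upper bound.

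For the lower bound choose dimensions $d_1<\dots<d_T=d$ successively. Stage $t$ uses only the first $d_t$ coordinates, and we identify $\xi_t$ with its projection on them. A key at stage $t$ is a sequence $H=(u_1,\dots,u_{t-1})$ of vectors chosen earlier. To each key we assign an orthonormal basis $E_H$ of $\mathbb R^{d_t}$, and $u_t$ is then chosen from $\pm E_H$. The number $K_t$ of keys does not depend on $d_t$. For large $d_t$, a random choice therefore yields bases such that vectors from different bases have scalar products at most $1/K_t$ in absolute value. Define

$$f(\xi):=\max_{u_1,\dots,u_T}\sum_t\langle u_t,\xi_t\rangle/\sqrt{d_t}.$$

Nature can take $\xi_t=\sqrt{d_t}\,u_t$ with $u_t$ uniform on $\pm E_H$, so $\bar\varrho(f)\ge T$.

Fix a measure in $\mathfrak M(1)$ and put $X_t:=|\xi_t|/\sqrt{d_t}$, so that $\mathbb E[X_t^2]\le1$. Call a key $H$ at stage $t$ listed if $|\langle u,\xi_t\rangle|>\varepsilon\sqrt{d_t}$ for some $u\in E_H$. Vectors taken from distinct bases have a Gram matrix of norm at most $2$. Hence at most $2X_t^2/\varepsilon^2$ keys are listed. This list is independent of $\xi_{[t-1]}$.

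Split any sequence $u_1,\dots,u_T$ at the last stage whose key is listed. That stage contributes at most $\max_tX_t$, and each later stage contributes at most $\varepsilon$. The earlier stages contribute at most the sum of $|\langle u_s,\xi_s\rangle|/\sqrt{d_s}$ over all listed keys and all their entries. Consequently

$$\rho(f)\le\sqrt T+T\varepsilon+2T^2\varepsilon^{-2}d_1^{-1/2}.$$

Let $d_1\to\infty$ and then $\varepsilon\to0$, and use the homogeneity of $f$. ∎

### 5.3 Inventory Model

In the backlogging model of [14, 18], the inventory levels are affine functions of the orders and the demands. With positive ordering costs the model is a convex program, and with bounded orders it is regular.

Suppose that the demands have means $\mu_t$ and variances at most $\sigma_t^2>0$. By Theorem 4.1, the nested value is at most the minimax value for real valued demands with variances at most $(\frac12+o(1))\sigma_t^2\ln T$.

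Suppose in addition that the orders are bounded and that the demands lie in intervals $[l_t,u_t]$ with $(u_t-\mu_t)(\mu_t-l_t)\ge\sigma_t^2$. The sufficiency argument of Theorem 3.2 applies stage by stage. Hence the ranges can be kept, and for every horizon it suffices to replace $\sigma_t^2$ by

$$\sigma_t^2\Big(1+\frac12\ln\frac{(u_t-\mu_t)(\mu_t-l_t)}{\sigma_t^2}\Big).$$

Our sharpness statements concern the whole classes of convex and of regular programs, and the extremal programs have very many constraints. We do not claim that these bounds are sharp for the inventory model itself.

## References

[1] N. Bäuerle and A. Glauner, Distributionally robust Markov decision processes and their connection to risk measures, arXiv:2007.13103.

[2] D. Davis and S. Power, The sharp one-dimensional convex sub-Gaussian comparison constant, arXiv:2604.03170.

[3] R. Gao, R. Arora and Y. Huang, Data-driven multistage distributionally robust linear optimization with nested distance, arXiv:2407.16346.

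[4] A. Gupta, V. Nagarajan and S. Singla, Adaptivity gaps for stochastic probing: submodular and XOS functions, *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2017.

[5] P. Hitczenko, On a domination of sums of random variables by sums of conditionally independent ones, *Annals of Probability*, 22 (1994), 453–468.

[6] W. Hürlimann, Extremal moment methods and stochastic orders, *Boletín de la Asociación Matemática Venezolana*, 15 (2008).

[7] D.A. Iancu, M. Petrik and D. Subramanian, Tight approximations of dynamic risk measures, *Mathematics of Operations Research*, 40 (2015), 655–682.

[8] G.N. Iyengar, Robust dynamic programming, *Mathematics of Operations Research*, 30 (2005), 257–280.

[9] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[10] A. Nilim and L. El Ghaoui, Robust control of Markov decision processes with uncertain transition matrices, *Operations Research*, 53 (2005), 780–798.

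[11] A. Pichler and A. Shapiro, Mathematical foundations of distributionally robust multistage optimization, arXiv:2101.02498.

[12] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[13] H. Scarf, A min-max solution of an inventory problem, in *Studies in the Mathematical Theory of Inventory and Production*, Stanford University Press, 1958.

[14] A. Shapiro, Minimax and risk averse multistage stochastic programming, *European Journal of Operational Research*, 219 (2012), 719–726.

[15] A. Shapiro, Rectangular sets of probability measures, *Operations Research*, 64 (2016), 528–541.

[16] A. Shapiro and Y. Li, Distributionally robust stochastic optimal control, arXiv:2406.05648.

[17] V. Strassen, The existence of probability measures with given marginals, *Annals of Mathematical Statistics*, 36 (1965), 423–439.

[18] L. Xin and D.A. Goldberg, Time (in)consistency of multistage distributionally robust inventory models with moment constraints, arXiv:1304.3074.
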